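\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\HC}{\mathrm{H}_C}
\newcommand{\dW}{\operatorname{dist}_W}
\newcommand{\Conf}{\operatorname{Conf}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Uniformly universal transformers with few heads need\\ nearly twice the token dimension, however wide their MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer pushes a measure of tokens forward by an in-context map. Transformers approximate every continuous in-context map from $d$-dimensional to $d'$-dimensional tokens, uniformly in the context length, but the known constructions first embed the tokens in a larger space. We ask how large this space must be when depth, head size and MLP width are unrestricted. Tokens range over a compact subset of $\R^d$, $d\ge2$, with nonempty interior. We prove that embedding dimension $d+d'$ and one head suffice. For $d'\le d$ and $H<d/49$ heads, we prove that dimension $d+d'-7\sqrt{Hd}$ is necessary, even if only the output measure has to be approximated. The threshold for $d'=d$ and $H=o(d)$ is therefore $(2-o(1))d$. The lower bound allows arbitrary continuous maps in place of the MLPs, the embedding, the readout and the attention weights. For tokenwise approximation it also holds for causal transformers with any positional encoding. With an unlimited number of unmasked softmax heads and $d'=d\ge9$, tokenwise approximation still needs dimension greater than $4d/3-3$. For Vlasov flows, the infinite-depth limit of transformers, the threshold is exactly $d+d'$. The finite-depth lower bounds come from a conservation law: equal tokens stay equal, and as a result every layer preserves an equivariant Euler class.
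\end{abstract}

\section{Introduction}

The size of a transformer \cite{vaswani} is set by its depth, the width of its MLPs, its attention heads, and its embedding dimension $D$, the dimension of the vector that a token carries from one layer to the next. Approximation theorems let depth and width grow with the accuracy and keep $D$ fixed. This paper is about how small $D$ can be. Without a context the question is trivial, since one wide MLP can overwrite the input with the output. One might expect a transformer to do the same, with a few scratch coordinates for attention. We show that it cannot. A uniformly universal transformer with few heads needs almost enough room to hold its input and its output side by side.

\paragraph{Transformers as maps between measures.} Representing a context by a probability measure makes it possible to treat all context lengths at once \cite{sander,castin}. Furuya, de Hoop and Lassas \cite{FHL} asked which maps between measures are transformers. They characterized the push forwards by continuous in-context maps as the support-preserving maps that satisfy a condition on their derivative. They deduced that transformers approximate these maps, and they identified infinitely deep transformers with Vlasov flows. Lavenant and Savar\'e \cite{LS} proved approximation for Lipschitz maps that do not split atoms, and Furuya, Nelsen and Cole \cite{FNC} for continuous maps on suitable families of non-atomic measures. The layers and the Vlasov equation in \cite[Section 4]{FHL} act on the token space $\R^d$ itself. The approximation result there, however, rests on \cite{FHP}, whose networks leave $\R^d$. Our starting point is the question whether this detour can be avoided.

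\paragraph{Embedding dimension of universal transformers.} Furuya, de Hoop and Peyr\'e \cite{FHP} proved universality for all context lengths with $D=d+3d'$ and $d'$ heads. Their causal version uses one more coordinate; see \cite[Remark 2.5]{FHP2}. For a fixed length, with positional encoding and any mask, de Feo \cite{deFeo} obtains uniform universality with $D=2d+O(1)$ and one head. Weaker forms of approximation need no extra room. Dimension $d$ suffices in $L^p$ at a fixed length \cite{yun}, and for matching finitely many suitable pairs of measures \cite{GRR}. The lower bound in \cite{LAH} concerns a different problem, the simulation of many transformers by a fixed one. We know of no published lower bound above $\max\{d,d'\}$ for universal approximation by transformers with unrestricted MLPs.

\paragraph{Minimal width and topology.} Narrow feedforward networks become universal once they can store input and output together \cite{HS,KL}. Topological lower bounds on their width are given in \cite{johnson,KMP,hwang,CW}, and the need to augment neural ODEs is studied in \cite{dupont,zhang}. These obstructions use that each layer is injective, or is built from a monotone activation. They give no information once a layer may be an arbitrary continuous map of $\R^D$.

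\subsection{Our contributions}

Theorem~\ref{thm:main} determines the least universal embedding dimension up to an error $7\sqrt{Hd}$, for $d'\le d$ and $H<d/49$ heads. It is $d+d'$ up to that error, both for tokenwise approximation and for approximation of the map between measures. The lower bound is the main result. It holds for every depth and for layers much more general than those used in practice. Below the bound, the approximable maps are nowhere dense (Corollary~\ref{cor:generic}). The proof carries over to causal transformers (Corollary~\ref{cor:causal}), where it shows that the leading term $2d$ in \cite{deFeo} is optimal for $H=o(d)$.

Theorem~\ref{thm:heads} shows that additional softmax heads cannot reduce the overhead to $o(d)$. For $d'=d\ge9$, tokenwise universality needs $D>4d/3-3$, whatever their number.

Theorem~\ref{thm:vlasov} gives a sharp converse to the statement in \cite{FHL} that Vlasov flows are support-preserving. Flows in $\R^{d+d'}$ approximate every continuous in-context map, and flows in lower dimension do not.

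The tools are classical: equivariant Euler classes \cite{FH}, and the index of configuration spaces \cite{cohen,BLZ}. The new step is Proposition~\ref{prop:conservation}, which controls the Euler class across a layer that is not injective. We also use two ideas of \cite{FHL}: probing a map with an added atom, and identifying atoms by weights with distinct subset sums (see also \cite{LS}).

\subsection{Notation}

Throughout, $d\ge2$, and $\Omega\subset\R^d$ is compact with nonempty interior. The space $\Pp(\Omega)$ of probability measures carries the Wasserstein distance $W_1$. An \emph{in-context map} is a continuous map $G:\Pp(\Omega)\times\Omega\to\R^{d'}$. It induces the support-preserving map $f_G(\mu)=G(\mu,\cdot)_\#\mu$. We use two distances,
\[
\dW(G,T):=\sup_{\mu\in\Pp(\Omega)}W_1\big(f_G(\mu),f_T(\mu)\big)\ \le\ \|G-T\|_\infty:=\sup_{\mu,x}|G(\mu,x)-T(\mu,x)|.
\]
The last supremum is unchanged if $\mu$ ranges over empirical measures and $x$ over their atoms, since such pairs are dense. A class of in-context maps is \emph{universal} if it is dense for $\|\cdot\|_\infty$, and \emph{universal for measures} if it is dense for $\dW$. The first property implies the second. A \emph{pair interaction} is a map
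\[
G(\mu,x)=\int\mathsf k(x,y)\dd\mu(y)
\]
with a smooth kernel $\mathsf k$. In-context maps are composed by the rule
\[
(G_2\diamond G_1)(\mu,x)=G_2\big(G_1(\mu,\cdot)_\#\mu,\ G_1(\mu,x)\big).
\]
On $\R^D$, all measures have compact support, and continuity means continuity when measures and points are restricted to any fixed compact set.

\section{Definitions and properties of the relevant maps}

\subsection{Transformers of a given embedding dimension}

\begin{definition}\label{def:layer}
A \emph{layer with $H$ heads} on $\R^D$ is a map
\begin{equation}\label{eq:layer}
\Lambda(\nu,z)=F(z)+\sum_{h=1}^H\int a_h(\nu,z,y)\,V_h(y)\dd\nu(y),
\end{equation}
where $F,V_h:\R^D\to\R^D$ and the real-valued functions $a_h$ are continuous. It is \emph{tokenwise} if all $a_h$ vanish. It is a \emph{residual attention layer} if $F=\id$ and $\int a_h(\nu,z,y)\dd\nu(y)=1$ for all $h,\nu,z$. The class $\Tt(D,H)$ consists of the maps
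\[
T=R\diamond\Lambda_L\diamond\dots\diamond\Lambda_1\diamond E,
\]
where $L$ is arbitrary, the $\Lambda_\ell$ are layers with $H$ heads on $\R^D$, and $E:\Omega\to\R^D$ and $R:\R^D\to\R^{d'}$ are continuous.
\end{definition}

Softmax attention, with heads of any size, is the residual attention layer given by
\[
a_h(\nu,z,y)=\frac{e^{\langle Q^hz,K^hy\rangle}}{\int e^{\langle Q^hz,K^hy'\rangle}\dd\nu(y')},\qquad V_h(y)=W^hV^hy .
\]
An MLP of any width and depth is a tokenwise layer. Definition~\ref{def:layer} also covers regularized layer normalization, and sigmoid or linear attention. Ignoring a coordinate shows that $\Tt(D,H)\subset\Tt(D+1,H)$. We call $T$ \emph{standard} if $E$ and $R$ are linear and each layer is either softmax attention or a residual ReLU network with one hidden layer.

The distance $\dW$ does not see which output belongs to which token. The next lemma recovers this information on atoms, with no assumption on the modulus of continuity of the approximant. It is proved in Appendix~\ref{app:labels}.

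\begin{lemma}\label{lem:labels}
Let $G$ be an in-context map, $N\ge1$ and $a_0,\eta>0$. There is $\epsilon>0$ such that every in-context map $T$ with $\dW(G,T)\le\epsilon$ satisfies $|T(\mu,x)-G(\mu,x)|\le\eta$ whenever $\mu$ is supported on at most $N$ points and $\mu(\{x\})\ge a_0$.
\end{lemma}

\subsection{The Euler class of a family of tokens}

Let $p$ be an odd prime. The group $C=\mathbb Z/p$ acts on $p$-tuples by cyclic shifts. Let $\Sigma\subset\R^p$ be the subspace of vectors with sum zero. We identify $\Sigma^k$ with the $p$-tuples of vectors in $\R^k$ that sum to zero, and write $\pi:(\R^k)^p\to\Sigma^k$ for subtraction of the mean. Thus $\pi z=0$ exactly when the $p$ tokens $z_1,\dots,z_p$ coincide.

We write $\HC^*$ for Borel equivariant cohomology with coefficients in $\F_p$, and $\zeta\in\HC^{p-1}(\mathrm{pt})$ for the Euler class of $\Sigma$. All equivariant and invariant maps are understood to be continuous.

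\begin{definition}
Let $X$ be a $C$-space and $A\subset X$ an invariant subset. An equivariant map $s:X\to\Sigma^k$ is \emph{admissible} if it has no zero on $A$. Its \emph{Euler class} $e(s)\in\HC^{(p-1)k}(X,A)$ is the pullback of the Thom class of $\Sigma^k$.
\end{definition}

When $s=\pi z$, the class $e(s)$ represents the set of parameters at which the $p$ tokens merge. A layer can create new mergers and change this class. The following proposition shows that the change is killed by a small power of $\zeta$. It is proved in Appendix~\ref{app:conservation}.

\begin{proposition}\label{prop:conservation}
Let $z,z':X\to(\R^D)^p$ be equivariant, with $\pi z$ and $\pi z'$ admissible. Suppose that
\begin{equation}\label{eq:update}
z_i'=F(z_i)+\sum_{h=1}^H\sum_{i'=1}^p\alpha^h_{ii'}V_h(z_{i'})+\sum_{r=1}^M\beta^r_i\,w_r,\qquad i=1,\dots,p.
\end{equation}
Here $H,M\ge0$, the maps $F,V_h:\R^D\to\R^D$ are continuous, $\alpha^h:X\to\R^{p\times p}$ and $\beta^r:X\to\R^p$ are equivariant, and $w_r:X\to\R^D$ are invariant. The group acts on matrices by shifting both indices. If $(p-1)j\ge D+Hp^2+2$, then
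\[
\zeta^{M+j}e(\pi z')=\zeta^{M+j}e(\pi z).
\]
\end{proposition}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\Omega\subset\R^d$ be compact with nonempty interior.
\begin{enumerate}
\item[(a)] For every $d'\ge1$, standard transformers with embedding dimension $d+d'$ and one head of size one are universal.
\item[(b)] Let $d'\le d$ and $1\le H<d/49$. There are a pair interaction $G$ and $\epsilon_0>0$ such that
\[
\dW(G,T)\ge\epsilon_0\qquad\text{for all }T\in\Tt(D,H)\text{ with }D<d+d'-7\sqrt{Hd}.
\]
\end{enumerate}
In particular, for $d'=d$ and $H=o(d)$, the least embedding dimension that makes transformers with $H$ heads universal, or universal for measures, is $(2-o(1))d$.
\end{theorem}

The constant $\epsilon_0$ does not depend on the depth or on the size of any layer. The tokenwise error is already bounded below on prompts of one fixed length, at most $3\sqrt{d/H}+6$, with distinct tokens. The proof gives the sharper bound $D\ge d+d'-m$, with $m$ defined in \eqref{eq:m} below. For example, $d=d'=4096$ and $H=32$ require $D\ge6281$.

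\begin{corollary}\label{cor:generic}
With $d'$, $H$ and $D$ as in Theorem~\ref{thm:main}(b), the in-context maps that are $\dW$-limits of $\Tt(D,H)$ form a closed nowhere dense set for $\|\cdot\|_\infty$.
\end{corollary}

A \emph{causal transformer} with $H$ heads and embedding dimension $D$ acts on sequences. It consists of embeddings $E_i:\Omega\to\R^D$, finitely many layers
\[
z_i\ \mapsto\ F_i(z_i)+\sum_{h=1}^H\sum_{l\le i}a^h_{il}(z_1,\dots,z_i)\,V^h_{il}(z_l),
\]
with $a^h_{il}$ real-valued, and readouts $R_i$. All these maps are continuous and may depend on the positions in any way. This includes absolute, relative and rotary positional encodings.

\begin{corollary}\label{cor:causal}
With $d'$, $H$ and $D$ as in Theorem~\ref{thm:main}(b), there are $n\le2\sqrt{d/H}+4$, a polynomial map $g:(\R^d)^{n+1}\to\R^{d'}$ and $\epsilon_0>0$ with the following property. For every causal transformer with $H$ heads and embedding dimension $D$, the output at position $n+1$ differs from $g$ by at least $\epsilon_0$ at some point of $\Omega^{n+1}$.
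\end{corollary}

Theorem~\ref{thm:main} and its corollaries are proved in Appendix~\ref{app:main}.

\begin{remark}
For the general class $\Tt(D,H)$, the condition $H=o(d)$ is needed to obtain the factor two. If $d'=d$ and $H\le d$, then $\Tt(2d-H,H)$ is universal. Indeed, the construction for (a) writes $d-H$ output coordinates next to $x$. One further layer, with $F=\id$, constant values $V_h=e_h$ and weights $a_h=G_h(\mu,x)-x_h$, writes the others over $x_1,\dots,x_H$.
\end{remark}

The weights in this remark are not normalized. For normalized attention, and softmax in particular, a linear overhead remains for every number of heads.

\begin{theorem}\label{thm:heads}
Let $d'=d\ge9$. There are a pair interaction $G$ and $\epsilon_0>0$ such that $\|G-T\|_\infty\ge\epsilon_0$ for every $H$, every $D\le4d/3-3$, and every $T\in\Tt(D,H)$ each of whose layers is tokenwise or a residual attention layer.
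\end{theorem}

\subsection{Sketch of the proof of Theorem \ref{thm:main}}

For (a), the input coordinates serve as workspace. We change them invertibly, add one term to the output coordinates, and undo the change.

For (b), we use prompts with $p$ probe tokens $x_1,\dots,x_p$ and at most $2p$ further tokens. The further tokens encode the coefficients of a linear model, which the target evaluates at the probes. The prompts are indexed by a configuration of probes and a tuple $c\in\Sigma^{d'}$ with $|c|\le1$. For $|c|=1$ the correct outputs at the probes are not all equal. A good approximant then cannot merge the probes at any layer, because a merger is never undone. Hence every layer has an Euler class.

This class is zero at the embedding. At the readout, it remains nonzero after multiplication by $\zeta^{m}$ as long as $D<d+d'-m$. By Proposition~\ref{prop:conservation}, however, the product with $\zeta^m$ is the same at all layers once $m$ exceeds roughly $3Hp+2d/p$. Taking $p$ of order $\sqrt{d/H}$ gives the bound. Using many probes is what controls wide MLPs. The $p$ probes have $pD$ coordinates in total, and merging them is already $(p-1)D$ conditions.

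\subsection{Sketch of the proof of Theorem \ref{thm:heads}}

We take three probes and arrange that the Euler class of each layer is a single number in $\F_3$. This number can be computed on two parts of one family of contexts. On the whole family, Proposition~\ref{prop:conservation} shows that tokenwise layers preserve it. On a subfamily the context is a Dirac measure, so attention acts as a translation and preserves it too. The details are in Appendix~\ref{app:heads}.

\section{Vlasov flows}

In the infinite-depth limit considered in \cite{FHL}, the tokens follow the characteristics of a Vlasov equation on $\R^D$,
\[
\partial_t\nu_t+\operatorname{div}\big(\mathcal V_t(\nu_t,\cdot)\,\nu_t\big)=0,\qquad
\partial_t\Phi_t(\nu_0,z)=\mathcal V_t\big(\nu_t,\Phi_t(\nu_0,z)\big),\qquad\Phi_0(\nu_0,z)=z .
\]
Under the usual Lipschitz assumptions, $\Phi=\Phi_1$ is continuous and $\Phi(\nu,\cdot)$ is injective for each $\nu$. We let $\mathcal F(D)$ be the class of maps $R\diamond\Phi\diamond E$, where $\Phi$ is any map with these two properties, and $E:\Omega\to\R^D$ and $R:\R^D\to\R^{d'}$ are continuous. No restriction is placed on the form of the velocity field.

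\begin{theorem}\label{thm:vlasov}
Let $d\ge2$ and $d'\ge1$.
\begin{enumerate}
\item[(a)] The class $\mathcal F(d+d')$ is universal. It suffices to take $E$ and $R$ linear and velocity fields that are piecewise constant in time, each piece being a ReLU network or one softmax head.
\item[(b)] There is a pair interaction at positive $\dW$-distance from $\mathcal F(D)$ for all $D<d+d'$.
\item[(c)] If $d'=d$ and $\Omega$ contains the ball $\{|x|\le3\}$, then (b) also holds with the pair interaction replaced by the softmax layer
\[
\Gamma(\mu,x)=x-\frac12\,\frac{\int e^{\langle x,y\rangle}y\dd\mu(y)}{\int e^{\langle x,y\rangle}\dd\mu(y)} .
\]
\end{enumerate}
\end{theorem}

Thus a single attention layer on $\R^d$ can need a Vlasov flow of dimension $2d$. Since flows do not merge tokens, the Borsuk--Ulam theorem is enough here. The proof is in Appendix~\ref{app:vlasov}.

\section{Conclusion and Discussion}

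The support-preserving property describes which maps between measures transformers can approximate. It also limits how they can do so. Because merged tokens cannot be separated again, a transformer with few heads cannot gradually overwrite its input with its output, however deep or wide it is.

Several questions remain open. We do not know whether the term $\sqrt{Hd}$ reflects a real saving for softmax transformers. With unlimited softmax heads and $d'=d$, our bounds leave a gap between $4d/3$ and $2d$, and the lower bound is for tokenwise approximation only. We do not estimate $\epsilon_0$. Finally, the lower bounds concern worst-case errors over tokens that fill an open set. They say nothing about a finite vocabulary or an average error, and they do not cover unmasked transformers with positional encoding.

\appendix

\section{A summary of results from topology}\label{app:topology}

The representation $\Sigma$ is the sum of the $(p-1)/2$ nontrivial rotation planes of $C$. Hence it is oriented, $C$ acts freely on $\Sigma^k\setminus\{0\}$, and $\zeta$ is a nonzero multiple of $t^{(p-1)/2}$, where $t\in\HC^2(\mathrm{pt})$ is the polynomial generator. For a free action on a Hausdorff space, $\HC^*$ is the cohomology of the quotient. We use three standard properties of Thom classes \cite[Chapters 9 and 10]{MS}.
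\begin{enumerate}
\item[(E1)] The class $e(s)$ is invariant under homotopies through admissible maps. It vanishes if $s$ has no zero in $X$.
\item[(E2)] If $s$ is admissible and $s':X\to\Sigma^j$ is equivariant, then $e(s,s')=\zeta^je(s)$. To see this, scale $s'$ to zero.
\item[(E3)] Let $\Kk$ be a compact free $C$-space and $\mathbb B$ the closed unit ball of $\Sigma^{d'}$. Put
\begin{equation}\label{eq:pair}
X=\Kk\times\mathbb B,\qquad A=\Kk\times\partial\mathbb B ,
\end{equation}
and let $\tau$ be the Euler class of $(\kappa,c)\mapsto c$. Multiplication by $\tau$ is an isomorphism from $\HC^i(\Kk)$ onto $\HC^{i+(p-1)d'}(X,A)$.
\end{enumerate}
Suppose that an equivariant map $o:X\to(\R^{d'})^p$ on the pair \eqref{eq:pair} satisfies
\begin{equation}\label{eq:positive}
\sum_{i=1}^p\langle o_i(\kappa,c),c_i\rangle>0\qquad\text{on }A .
\end{equation}
The sum equals $\langle\pi o,c\rangle$, so the linear homotopy from $\pi o$ to $c$ is admissible. If we pad the $o_i$ with zeros to vectors in $\R^D$, then (E1) and (E2) give
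\begin{equation}\label{eq:final}
e\big(\pi(o,0)\big)=\zeta^{D-d'}\tau .
\end{equation}

Let $\Conf_p(U)$ be the space of $p$-tuples of distinct points of $U$. For $d\ge2$, the kernel of $\HC^*(\mathrm{pt})\to\HC^*(\Conf_p(\R^d))$ consists of the classes of degree greater than $(d-1)(p-1)$; see \cite{cohen} and \cite[Theorem 6.1]{BLZ}. Thus $\zeta^{d-1}$ is nonzero on $\Conf_p(\R^d)/C$. It pairs nontrivially with some singular cycle, and cycles have compact support. Since an open ball is homeomorphic to $\R^d$, we obtain:
\begin{enumerate}
\item[(E4)] For every open ball $U\subset\R^d$ there is a compact invariant set $\Kk\subset\Conf_p(U)$ with $\zeta^{d-1}\ne0$ in $\HC^*(\Kk)$.
\end{enumerate}

\section{Proofs for technical parts}

\subsection{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

Suppose first that the subset sums of a probability vector $a\in\R^N$ differ pairwise by at least $\gamma>0$. Then
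\begin{equation}\label{eq:gap}
W_1\Big(\sum_ia_i\delta_{u_i},\sum_ia_i\delta_{v_i}\Big)\ge\gamma\,|u_1-v_1|.
\end{equation}
Indeed, project onto the direction of $u_1-v_1$. For $t$ between the projections of $u_1$ and $v_1$, the two distribution functions at $t$ are sums of the $a_i$ over different sets, so they differ by at least $\gamma$. On the line, $W_1$ is the integral of this difference.

Put $\theta=\eta/(4N+2)$. For $x_1,\dots,x_N\in\Omega$ and $a$ in the closed simplex, write
\[
\mu_a=\sum_ia_i\delta_{x_i},\qquad u_i(a)=T(\mu_a,x_i),\qquad v_i(a)=G(\mu_a,x_i).
\]
By uniform continuity of $G$ there is $\delta\in(0,a_0/2)$, independent of the $x_i$, such that $|a-b|\le\delta$ implies $|v_i(a)-v_i(b)|\le\theta$ for all $i$. Vectors with distinct subset sums are dense in the simplex. Choose a finite $\delta$-net of such vectors, let $\gamma$ be the smallest gap that occurs, and set $\epsilon=\theta\min\{\gamma,a_0/2\}$.

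Write the given measure as $\mu_a$ with $x_1=x$ and $a_1\ge a_0$. Take $a'$ in the net with $|a-a'|\le\delta$. By \eqref{eq:gap}, $|u_1(a')-v_1(a')|\le\theta$. For $b$ on the segment from $a$ to $a'$ we have $b_1\ge a_0/2$. Testing $W_1$ with the distance to the set $\{v_i(b)\}_i$ shows that $u_1(b)$ is within $\epsilon/b_1\le\theta$ of this set. The path $u_1(b)$ therefore stays in the union of the $N$ closed balls of radius $2\theta$ about the points $v_i(a)$. Being connected, it has diameter at most $4N\theta$. Hence $|u_1(a)-v_1(a)|\le4N\theta+2\theta=\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:conservation}}\label{app:conservation}

\begin{lemma}\label{lem:factor}
Let $Y$ be a finite-dimensional real representation of $C$. Let $q:X\to Y$ and $\sigma,\sigma':Y\to\Sigma^k$ be equivariant, with $\sigma\circ q$ and $\sigma'\circ q$ admissible. If $(p-1)(k+j)\ge\dim Y+2$, then $\zeta^je(\sigma\circ q)=\zeta^je(\sigma'\circ q)$.
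\end{lemma}

\begin{proof}
Let $O\subset Y$ be the open invariant set where neither $\sigma$ nor $\sigma'$ vanishes. Then $q$ is a map of pairs $(X,A)\to(Y,O)$, so it suffices to compare $e(\sigma)$ and $e(\sigma')$ in $\HC^*(Y,O)$. Both have image $\zeta^k$ in $\HC^*(Y)$. By the exact sequence of the pair, their difference is the coboundary of a class $b\in\HC^{(p-1)k-1}(O)$.

The action on $O$ is free, because $\sigma$ maps $O$ equivariantly to $\Sigma^k\setminus\{0\}$. Hence $\HC^*(O)$ is the cohomology of the manifold $O/C$, and it vanishes in degrees above $\dim Y$. The class $\zeta^jb$ has degree $(p-1)(k+j)-1>\dim Y$, so it is zero. The coboundary commutes with multiplication by $\zeta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conservation}]
Define the equivariant map
\[
\Psi(z,\alpha)_i=F(z_i)+\sum_{h,i'}\alpha^h_{ii'}V_h(z_{i'}),
\]
and put $\pi\beta=(\pi\beta^1,\dots,\pi\beta^M):X\to\Sigma^M$. For $t\in[0,1]$ consider
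\[
s_t=\Big(\pi\Psi(z,\alpha)+t\sum_{r=1}^M(\pi\beta^r)\otimes w_r,\ \ \pi\beta\Big):X\to\Sigma^{D+M}.
\]
These maps are equivariant because the $w_r$ are invariant. Their zero set does not depend on $t$, and $s_1=(\pi z',\pi\beta)$ by \eqref{eq:update}. So all $s_t$ are admissible. By (E1) and (E2),
\[
\zeta^Me(\pi z')=e\big(\pi\Psi(z,\alpha),\pi\beta\big),\qquad \zeta^Me(\pi z)=e(\pi z,\pi\beta).
\]
Both maps on the right factor through
\[
q=(z,\alpha,\pi\beta):X\to Y=(\R^D)^p\times(\R^{p\times p})^H\times\Sigma^M .
\]
We have $\dim Y=pD+Hp^2+(p-1)M$. For $k=D+M$, the hypothesis of Lemma~\ref{lem:factor} is exactly $(p-1)j\ge D+Hp^2+2$.
\end{proof}

\subsection{Contexts that encode a linear model}\label{app:contexts}

Given $n\ge1$, choose disjoint closed balls $B_0,\dots,B_n\subset\Omega$ with a common radius $r$ and centers $b_0,\dots,b_n$. The classes in our lower bounds allow arbitrary embeddings, so we may translate $\Omega$ and assume $b_0=0$. For $\Theta=(\Theta_1,\dots,\Theta_n)\in\R^{nd}$ with $|\Theta|\le r$, put
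\[
\nu_\Theta=\frac1n\sum_{l=1}^n\delta_{b_l+\Theta_l}.
\]
Fix a smooth map $\vartheta:\R^d\to\R^{nd}$ that vanishes on $B_0$ and that, on $B_l$, equals $n(y-b_l)$ in the $l$-th block and zero in the others. Then
\begin{equation}\label{eq:decode}
\int\vartheta\dd\nu_\Theta=\Theta .
\end{equation}

\begin{lemma}\label{lem:features}
If $nd\ge p(d+d')$, there is a polynomial map $\psi:\R^d\to\R^{d'\times nd}$ such that
\[
\sum_{i=1}^p\psi(x_i)^\top c_i\ne0\qquad\text{for all }x\in\Conf_p(\R^d)\text{ and all nonzero }c\in(\R^{d'})^p .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the space of such matrix-valued polynomials of degree less than $p$. For fixed $x$ and $c\ne0$, the linear map $\psi\mapsto\sum_i\psi(x_i)^\top c_i$ from $\mathcal Q$ to $\R^{nd}$ is onto, by Lagrange interpolation. The triples $(x,c,\psi)$ with $|c|=1$ at which it vanishes thus form a manifold of dimension
\[
p(d+d')-1+\dim\mathcal Q-nd<\dim\mathcal Q .
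\]
Its projection to $\mathcal Q$ has measure zero, and any $\psi$ outside the projection works.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Part (a): the upper bound}\label{app:upper}

Write the state of a token as $(x,w)\in\R^d\times\R^{d'}$, with $E(x)=(x,0)$ and $R(x,w)=w$. In this subsection $x_1,x_2$ are the first two coordinates of $x$, and $\bar x_2$ is the mean of $x_2$ over the current context. Let $b\in\R^{d'}$, and let $\varphi=\id+\phi$ with $\phi\in C_c^\infty(\R^d;\R^d)$ and $\sup\|D\phi\|<1$. Then $\varphi$ is a diffeomorphism. Apply the five layers
\begin{equation}\label{eq:five}
x\leftarrow\varphi(x),\quad x_1\leftarrow x_1+\bar x_2,\quad w\leftarrow w+b\,e^{x_1},\quad x_1\leftarrow x_1-\bar x_2,\quad x\leftarrow\varphi^{-1}(x).
\end{equation}
This is Bennett's compute--copy--uncompute scheme \cite{bennett}. The second and fourth layers are softmax attention with $Q=K=0$ and one head of size one. The others are tokenwise. Together they leave $x$ unchanged and add $b\,g_\phi(\mu,x)$ to $w$, where
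\[
g_\phi(\mu,x)=\exp\Big(\varphi_1(x)+\int\varphi_2\dd\mu\Big).
\]
Repeating \eqref{eq:five} produces any finite sum of such terms.

We claim that the $g_\phi$ span a dense subspace of $C(\Pp(\Omega)\times\Omega)$. Let a finite signed measure $\mathfrak m$ annihilate them, and let $\phi\in C_c^\infty$ be arbitrary. The function $t\mapsto\int g_{t\phi}\dd\mathfrak m$ is entire and vanishes for small real $t$, so it vanishes at $t=1$. Thus $g_0\mathfrak m$ annihilates all functions $\exp(\phi_1(x)+\int\phi_2\dd\mu)$. These span an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem $g_0\mathfrak m=0$, and so $\mathfrak m=0$. The claim follows from the Hahn--Banach theorem.

Finally, in a fixed composition of the layers \eqref{eq:five} all states stay in a compact set. On a compact neighborhood of that set, each layer is uniformly continuous in the context and the token. Approximating each tokenwise layer there by a residual ReLU network \cite{leshno} therefore changes the output arbitrarily little. \qed

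\subsection{Part (b): the lower bound}\label{app:lower}

For an odd prime $p$, put
\begin{equation}\label{eq:m}
n=\Big\lceil\frac{p(d+d')}{d}\Big\rceil,\qquad j=\Big\lceil\frac{d+d'+Hp^2}{p-1}\Big\rceil,\qquad m=Hn+j .
\end{equation}
Assume that $m<d$. We construct a pair interaction at positive $\dW$-distance from $\Tt(D,H)$ for $D=d+d'-m-1$, and hence for all smaller $D$. Note that $d'\le D\le d+d'-2$, so that $(p-1)j\ge D+Hp^2+2$.

\paragraph{The target and the test prompts.} Take the balls of Appendix~\ref{app:contexts} and the map $\psi$ of Lemma~\ref{lem:features}. Take $\Kk$ as in (E4) for the interior of $B_0$, and let $(X,A)$ be the pair \eqref{eq:pair}. For $\xi=(x_1,\dots,x_p,c)\in X$ set
\[
\Theta(\xi)=\sum_{i=1}^p\psi(x_i)^\top c_i .
\]
This function is invariant and has no zero on $A$. After scaling $\psi$ we may assume $|\Theta|\le r$ on $X$. With $N=p+n$ and $y_l(\xi)=b_l+\Theta_l(\xi)$, define
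\[
\mu_\xi=\frac1N\Big(\sum_{i=1}^p\delta_{x_i}+\sum_{l=1}^n\delta_{y_l(\xi)}\Big),\qquad
G(\mu,x)=\frac Nn\int\psi(x)\vartheta(y)\dd\mu(y).
\]
Both $\mu_\xi$ and the $y_l(\xi)$ are invariant under $C$. By \eqref{eq:decode}, $G(\mu_\xi,x_i)=\psi(x_i)\Theta(\xi)$, so
\[
\sum_{i=1}^p\langle G(\mu_\xi,x_i),c_i\rangle=|\Theta(\xi)|^2 .
\]
The right side has a positive minimum on the compact set $A$. Apply Lemma~\ref{lem:labels} with $a_0=1/N$. It gives $\epsilon_0>0$ such that the outputs $o_i=T(\mu_\xi,x_i)$ satisfy \eqref{eq:positive} for every in-context map $T$ with $\dW(G,T)<\epsilon_0$. Suppose that some $T\in\Tt(D,H)$ is this close to $G$.

\paragraph{Every layer has an Euler class.} For $0\le\ell\le L$, let $z_i^\ell(\xi)\in\R^D$ be the state of the probe $x_i$ after $\ell$ layers. Put $z^{L+1}_i=(o_i,0)\in\R^D$, so that the readout counts as a tokenwise layer. Each $z^\ell$ is equivariant, because $\mu_\xi$ is invariant. If the $p$ probes have the same state at some layer, they have the same state at all later layers. By \eqref{eq:positive} this does not happen on $A$. Hence every $\pi z^\ell$ is admissible, and we set $e_\ell=e(\pi z^\ell)$.

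The initial states $z_i^0=E(x_i)$ do not depend on $c$. Since $\pi z^0$ has no zero on $A$, it has none on $X$. By (E1) and \eqref{eq:final},
\begin{equation}\label{eq:ends}
e_0=0,\qquad e_{L+1}=\zeta^{D-d'}\tau .
\end{equation}

\paragraph{The class $\zeta^me_\ell$ is conserved.} Consider a layer \eqref{eq:layer}. Let $z_i$ and $\tilde y_l$ be the states of $x_i$ and $y_l$ on entering it, and let $\nu$ be the empirical measure of these $N$ states. The $\tilde y_l$ and $\nu$ are invariant functions of $\xi$. The layer has the form \eqref{eq:update} with $M=Hn$ and
\[
\alpha^h_{ii'}=\frac1Na_h(\nu,z_i,z_{i'}),\qquad\beta_i^{(h,l)}=\frac1Na_h(\nu,z_i,\tilde y_l),\qquad w_{(h,l)}=V_h(\tilde y_l).
\]
Proposition~\ref{prop:conservation} gives $\zeta^me_\ell=\zeta^me_{\ell-1}$ for $1\le\ell\le L+1$. With \eqref{eq:ends} we obtain
\[
0=\zeta^me_0=\zeta^me_{L+1}=\zeta^{m+D-d'}\tau=\zeta^{d-1}\tau .
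\]
This contradicts (E3) and (E4).

\paragraph{Choice of the prime.} Let $d'\le d$ and $t=\sqrt{d/H}>7$. By Bertrand's postulate there is a prime $p$ with $t/2+1<p\le t+2$. It is odd, and $n\le2p$. With $q=p-1\in(t/2,t+1]$ we have
\[
m\le2H(q+1)+\frac{2d}q+H\Big(q+2+\frac1q\Big)+1\le H\Big(3q+\frac{2t^2}q+6\Big).
\]
The convex function $3q+2t^2/q$ is at most $\max\{5.5t,\,5t+3\}=5.5t$ on this interval. Hence $m<7Ht=7\sqrt{Hd}<d$. Every integer $D<d+d'-7\sqrt{Hd}$ is then at most $d+d'-m-1$, which proves (b). The prompts $\mu_\xi$ have length $N\le3p\le3t+6$. The numerical example after Theorem~\ref{thm:main} is the case $p=11$, for which $m=1911$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The set is closed because $\dW(G,T)\le\|G-T\|_\infty$. Let $G_0$ be an in-context map and $\eta>0$. Choose a closed ball $\Omega'\subset\Omega$ so small that $G_0$ is within $\eta$ of a constant $b$ on $\Pp(\Omega')\times\Omega'$. Apply Theorem~\ref{thm:main}(b) on $\Omega'$ to obtain a map $G$. Since readouts can be composed with affine maps, $b+\lambda G$ is not approximable on $\Omega'$ for any $\lambda\ne0$. For small $\lambda$, Tietze's theorem extends $b+\lambda G$ to an in-context map on $\Omega$ within $2\eta$ of $G_0$. This extension is not approximable either.
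\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
Keep the notation of Appendix~\ref{app:lower}, and let
\[
g(y_1,\dots,y_n,x)=\psi(x)\,(y_l-b_l)_{l=1}^n .
\]
For $\xi\in X$, run the transformer on the $p$ sequences $(y_1(\xi),\dots,y_n(\xi),x_i)$, $i=1,\dots,p$. Let $z_i^\ell$ be the state of the last token of the $i$-th sequence. If the transformer is uniformly close enough to $g$, its outputs satisfy \eqref{eq:positive}.

By causality, the states at the first $n$ positions are the same for all $i$ and are invariant functions of $\xi$. Therefore $z^\ell$ is equivariant, equal states remain equal, and each layer has the form \eqref{eq:update} with $M=Hn$ and diagonal matrices $\alpha^h$. The rest of the argument is unchanged, and $n\le2p\le2t+4$.
\end{proof}

\section{Proof of Theorem \ref{thm:heads}}\label{app:heads}

Take $p=3$, so that $\zeta$ has degree two. Put
\[
k=\lfloor d/3\rfloor-3,\qquad D=d+k,\qquad j=\lceil(D+2)/2\rceil ,
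\]
and let $a\in\{d-1,d\}$ be odd. By padding, it suffices to treat this value of $D$. From $3k\le d-9$ we get
\begin{equation}\label{eq:counts}
k+j\le d-3\le a-2,\qquad 2k+2\le a,\qquad 2d-2k-2\ge4k+3 .
\end{equation}
We use the balls of Appendix~\ref{app:contexts} with $n=6$, and $\psi$ from Lemma~\ref{lem:features}.

\paragraph{The parameter space.} Let $\Kk$ be the manifold of orthonormal $2$-frames in $\R^a\subset\R^d$. The generator $\omega$ of $C$ rotates a frame by $2\pi/3$ in its own plane. Let $u(\kappa)$ be the first vector of the frame $\kappa$, and put $u_i(\kappa)=u(\omega^i\kappa)$. These three points form an equilateral triangle.

The manifold $\Kk$ is the unit tangent bundle of $S^{a-1}$, whose Euler number is $2$. By the Gysin sequence it has the mod $3$ cohomology of $S^{2a-3}$. The spectral sequence of the Borel construction then gives
\begin{equation}\label{eq:stiefel}
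\HC^{2i}(\Kk)=\F_3\,\zeta^i\ne0\qquad(0\le i\le a-2).
\end{equation}
Let $\Kk_0\subset\Kk$ consist of the frames $(v,\sqrt{-1}\,v)$ with $v$ a unit vector in $\mathbb C^{k+1}=\R^{2k+2}\subset\R^a$. This is an invariant sphere of dimension $2k+1$, and $\Kk_0/C$ is a lens space. In particular $\zeta^k\ne0$ on $\Kk_0$. Let $(X,A)$ be the pair \eqref{eq:pair}, with $d'=d$.

\paragraph{Dirac contexts over $\Kk_0$.} Write $x=(x',x'')\in\R^{2k+2}\times\R^{d-2k-2}$. By \eqref{eq:counts} and Whitney's theorem there is a smooth embedding
\[
\iota=(y,w):\Kk_0/C\to\R^d\times\R^{d-2k-2}
\]
with $|\iota|\le r/2$. Extend it continuously to $\Kk/C$ with the same bound, and regard it as an invariant map on $\Kk$.

There is a smooth compactly supported map $\Upsilon:\R^{2d}\to\R^{2k+2}\subset\R^d$ such that $\Upsilon(\iota(\kappa),u(\kappa))=u(\kappa)$ for $\kappa\in\Kk_0$, and $\Upsilon$ is locally independent of its last $2k+2$ arguments near these points. To construct it, let $\varrho$ be a smooth retraction of a tubular neighborhood onto $\iota(\Kk_0)$. For $(b,x')$ near the points in question, let $\Upsilon(b,x')$ be the point closest to $x'$ among the three points $u(\kappa)$ with $\kappa\in\Kk_0$ and $\iota(\kappa)=\varrho(b)$. Then multiply by a cutoff function.

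For $0<\delta\le r/4$, define
\[
g(y,x)=x-\delta\,\Upsilon(y,x'',x'/\delta),\qquad \bar x_i(\kappa)=(0,w(\kappa))+\delta u_i(\kappa).
\]
For $\kappa\in\Kk_0$ we have $g(y(\kappa),\bar x_i(\kappa))=(0,w(\kappa))$, which does not depend on $i$. At these points the derivative of $\Upsilon$ in its last arguments is zero, so $\|D_xg-I\|\le\delta\sup\|D\Upsilon\|$. Fix $\delta$ such that this is at most $1/2$. For $\xi=(\kappa,c)\in X$ and $0<\lambda<\delta/2$, define the probes
\[
x_i(\xi)=\bar x_i(\kappa)+\lambda c_i .
\]
They are distinct, lie in $B_0$, and depend equivariantly on $\xi$. Since $\sum_ic_i=0$, Taylor's formula gives, for $\kappa\in\Kk_0$ and $|c|=1$,
\begin{equation}\label{eq:diracpos}
\sum_i\langle g(y(\kappa),x_i(\xi)),c_i\rangle\ge\frac\lambda2-O(\lambda^2).
\end{equation}
Fix $\lambda$ so small that the right side is positive. By compactness, the left side of \eqref{eq:diracpos} is positive for all $|c|=1$ and all $\kappa$ in an invariant open neighborhood $\mathcal U$ of $\Kk_0$.

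\paragraph{The full family.} Choose an invariant function $s:\Kk\to[0,1]$ that equals $0$ on $\Kk_0$ and $1$ outside $\mathcal U$. Let $\Theta(\xi)=\sum_i\psi(x_i(\xi))^\top c_i$, with $\psi$ scaled so that $|\Theta|\le r$. Let $\chi$ be a smooth function that equals $1$ on $B_0$ and $0$ on $B_1,\dots,B_n$. Define
\[
\mu_\xi=(1-s(\kappa))\,\delta_{y(\kappa)}+s(\kappa)\,\nu_{\Theta(\xi)},\qquad
G(\mu,x)=\int\big(\chi(y)g(y,x)+\psi(x)\vartheta(y)\big)\dd\mu(y).
\]
The measure $\mu_\xi$ is invariant, and it is a Dirac measure for $\kappa\in\Kk_0$. On $A$ we have
\[
\sum_i\langle G(\mu_\xi,x_i),c_i\rangle=(1-s)\sum_i\langle g(y,x_i),c_i\rangle+s\,|\Theta|^2>0 .
\]
Hence there is $\epsilon_0>0$ such that $\|G-T\|_\infty<\epsilon_0$ implies \eqref{eq:positive} for $o_i=T(\mu_\xi,x_i)$.

\paragraph{Conclusion.} Suppose that a transformer as in the theorem is this close to $G$. Start from the states $(x_i,0)\in\R^D$, and regard $E$ (extended continuously) and the padded readout as tokenwise layers. As in Appendix~\ref{app:lower}, the states $z^\ell$ of the probes are equivariant and each $\pi z^\ell$ is admissible. By (E3) and \eqref{eq:stiefel},
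\[
e(\pi z^\ell)=n_\ell\,\zeta^k\tau\qquad\text{for some }n_\ell\in\F_3 .
\]
The first $n_\ell$ is $0$, because the probes are distinct on all of $X$. The last one is $1$, by \eqref{eq:final}.

For a tokenwise layer, Proposition~\ref{prop:conservation} with $H=M=0$ gives $(n_\ell-n_{\ell-1})\zeta^{k+j}\tau=0$. By \eqref{eq:counts} and \eqref{eq:stiefel}, $n_\ell=n_{\ell-1}$.

For a residual attention layer, restrict to $\Kk_0\times\mathbb B$. There the context is a Dirac measure $\delta_{\tilde y}$ at every layer. The normalization forces $a_h(\delta_{\tilde y},z,\tilde y)=1$, so the layer adds the same vector $\sum_hV_h(\tilde y)$ to all three probes. Thus $\pi z^\ell=\pi z^{\ell-1}$ on $\Kk_0\times\mathbb B$. Since $\zeta^k\tau$ restricts to a nonzero class there, again $n_\ell=n_{\ell-1}$.

So $n_\ell$ does not depend on $\ell$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:vlasov}}\label{app:vlasov}

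\paragraph{Part (a).} Each step in \eqref{eq:five} is the time-one map of a velocity field. For the second and fourth steps the field is $\pm\bar x_2e_1$, which is one softmax head. For the third it is $(0,be^{x_1})$. For the first it is the smooth field $\phi\circ(\id+t\phi)^{-1}$ acting on $x$, and the fifth reverses the first. All trajectories stay in a compact set. On a neighborhood of that set, approximate the tokenwise fields uniformly by ReLU networks that are piecewise constant in time. By Gronwall's inequality their flows converge uniformly to the given ones. Concatenating the fields and rescaling time to $[0,1]$, we conclude as in Appendix~\ref{app:upper}.

\paragraph{A criterion.} Let $S$ be the boundary of $\{(v,c)\in\R^d\times\R^{d'}:|v|\le1,\ |c|\le1\}$. It is the union of $S_1=S\cap\{|v|=1\}$ and $S_2=S\cap\{|c|=1\}$.

\begin{lemma}\label{lem:BU}
Let $G$ be an in-context map. Let $\xi=(v,c)\mapsto(\mu_\xi,x_\xi)\in\Pp(\Omega)\times\Omega$ be continuous on $S$, where the $\mu_\xi$ have supports of bounded cardinality and $x_\xi$ depends only on $v$. Suppose that $\mu_{-\xi}=\mu_\xi$ on $S_1$ and that $G(\mu_\xi,x_\xi)\ne G(\mu_{-\xi},x_{-\xi})$ on $S_2$. Then $G$ is at positive $\dW$-distance from $\mathcal F(D)$ for all $D<d+d'$.
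\end{lemma}

\begin{proof}
Replace $\mu_\xi$ by $(1-2a_0)\mu_\xi+a_0\delta_{x_\xi}+a_0\delta_{x_{-\xi}}$. For small $a_0>0$ the hypotheses still hold, by compactness of $S_2$. By Lemma~\ref{lem:labels}, every $T=R\diamond\Phi\diamond E$ that is close enough to $G$ in $\dW$ satisfies $T(\mu_\xi,x_\xi)\ne T(\mu_{-\xi},x_{-\xi})$ on $S_2$. Put
\[
Z(\xi)=\Phi\big(E_\#\mu_\xi,E(x_\xi)\big)\in\R^D .
\]
Then $Z(\xi)\ne Z(-\xi)$ on $S_2$. On $S_1\cap S_2$ the two contexts agree, so $E(x_\xi)\ne E(x_{-\xi})$ there. This extends to all of $S_1$, because $x_\xi$ depends only on $v$. Injectivity of $\Phi(\nu,\cdot)$ now gives $Z(\xi)\ne Z(-\xi)$ on $S_1$. Radial projection identifies $S$ with the sphere $S^{d+d'-1}$, so the Borsuk--Ulam theorem yields $D\ge d+d'$.
\end{proof}

\paragraph{Part (b).} Use Appendix~\ref{app:contexts} with $nd\ge(d+1)d'$. Read the first $(d+1)d'$ coordinates of $\int\vartheta\dd\mu$ as a matrix $P(\mu)\in\R^{d'\times d}$ and a vector $b(\mu)\in\R^{d'}$. Define the pair interaction $G(\mu,x)=P(\mu)x/r+b(\mu)$. Let $x_\xi=rv$, and let $\mu_\xi=\nu_\Theta$, where $\Theta$ encodes
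\[
P=r\,cv^\top,\qquad b=r(1-|v|^2)\,c ,
\]
and has its other coordinates zero. Then $|\Theta|\le r$. On $S_1$ we have $b=0$ and $P$ is even in $\xi$, so $\mu_{-\xi}=\mu_\xi$. Moreover $G(\mu_\xi,x_\xi)=rc$, which is odd and nonzero on $S_2$. Lemma~\ref{lem:BU} applies.

\paragraph{Part (c).} Put
\[
x_\xi=\frac{v}{\max\{|v|,1/2\}},\qquad y=2x_\xi-\frac c2,\qquad\lambda=\min\{1,\,2-2|v|\},\qquad
\mu_\xi=\frac{1+\lambda}2\delta_y+\frac{1-\lambda}2\delta_{-y}.
\]
Here $|y|\le5/2$. On $S_1$ we have $\lambda=0$, so $\mu_{-\xi}=\mu_\xi$. The softmax average in $\Gamma(\mu_\xi,x_\xi)$ equals $\theta y$ for some $\theta\le1$. If $|v|\le1/2$, then $\mu_\xi=\delta_y$ and $\theta=1$. Otherwise $|x_\xi|=1$ and $\langle x_\xi,y\rangle\ge3/2$, so $\theta\ge\tanh(3/2)>0.9$. In both cases
\[
\Big|\Gamma(\mu_\xi,x_\xi)-\frac c4\Big|=\frac{1-\theta}2\,|y|\le\frac18 .
\]
On $S_2$, the values at $\xi$ and $-\xi$ therefore lie within $1/8$ of $c/4$ and $-c/4$ respectively, and they are distinct. Lemma~\ref{lem:BU} applies again. \qed

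\end{document}
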